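\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,empheq,enumerate}

\def\cE{\mathcal{E}}
\def\bbR{\mathbb{R}}
\def\bbS{\mathbb{S}}
\def\bbE{\mathbb{E}}
\def\bone{\mathbf{1}}
\def\wtd{\widetilde}
\def\eps{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\T}{T}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Linear Label Constraints on Graphs:\\ Equivalent Penalty and Label Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The constrained normalized cut and harmonic label propagation both minimize a graph Laplacian form subject to the linear constraints $x_i=y_i$ at labeled vertices. We determine what these constraints do when vertex $i$ is labeled independently with probability $p_i$. On every connected weighted graph, harmonic interpolation is approximated by a deterministic penalized problem whose weights solve
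$$
q_i\,\big[(L+\diag q)^{-1}\big]_{ii}=p_i .
$$
The mean square error is at most a universal constant times an explicit number $\eps$, and no deterministic approximation does better, up to another universal constant. No geometry, spectral gap, or condition on eigenvectors is assumed. In particular, we obtain a necessary and sufficient condition for interpolation of noisy labels to be consistent. We then carry the result over to the constrained normalized cut, a linear constrained Rayleigh quotient problem, and find its label threshold. For images with $n$ pixels the threshold is of order $\log n$. Below it the labels are ignored and the problem is in the nearly hard case. Above it the labeled segmentation is recovered. For random geometric graphs of radius $r$ the threshold is $nr^2$, and we identify the continuum limit at the threshold.
\end{abstract}

\section{Introduction}

Let $W=[w_{ij}]$ be the symmetric nonnegative affinity matrix of a connected graph on $V=\{1,\dots,n\}$, $n\ge2$. Put
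$$
D=\diag(W\bone),\quad \vol(V)=\bone^{\T}W\bone,\quad \pi=\frac{W\bone}{\vol(V)},\quad L=\frac{D-W}{\vol(V)}.
$$
Given labels $y_i$ on a set $T\subset V$, the relaxed {\em constrained normalized cut\/} is
\begin{subequations}\label{eq:NC}
\begin{empheq}[left={\mbox{NCopt:}\quad}\empheqlbrace]{alignat=2}
\min~& x^{\T}Lx,\\
\mbox{s.t.}~& \textstyle\sum_i\pi_ix_i^2=1,\quad \sum_i\pi_ix_i=0,\label{eq:NC-1}\\
~& x_i=y_i\quad\mbox{for } i\in T.\label{eq:NC-2}
\end{empheq}
\end{subequations}
Apart from a scaling of $x$, this is the model of Zhou, Bai and Li \cite[Section~6.2]{zbl}. In the variables $\sqrt{\pi_i}\,x_i$ it is an instance of their linear constrained Rayleigh quotient optimization (CRQopt). Without \eqref{eq:NC-1} it is {\em harmonic interpolation}, also known as label propagation, Laplace learning, or the random walker method \cite{zgl,grady}.

In \cite{zbl}, images of up to a million pixels are segmented with fewer than sixty constraints. The theory there shows how fast the minimizer can be computed, but not how it depends on the labels. It need not depend on them much, because a vector can meet \eqref{eq:NC-2} through narrow spikes and be nearly unaffected elsewhere. We ask what problem the hard constraints really pose, and how many of them it takes to change the answer.

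\paragraph{Related works.}
Normalized cuts with inhomogeneous linear constraints were proposed in \cite{xls,eok}, and the algebraic problem goes back to \cite{ggm}. Joachims \cite{joachims} used a penalty in place of \eqref{eq:NC-2}. Cheeger-type guarantees are available for other relaxations of constrained cuts \cite{kw,ckc}. We know of no result on the number of labels that NCopt needs.

For harmonic interpolation, Nadler, Srebro and Zhou \cite{nsz} showed that a fixed number of labels produces only spikes as the unlabeled data grow. The closest earlier result is due to Calder, Slep\v{c}ev and Thorpe \cite{cst}. On random geometric graphs of radius $r$, they proved degeneracy at label rates $\ll r^2$ and, up to logarithmic factors, consistency at rates $\gg r^2$. Those results do not describe rates of order $r^2$ or general graphs.

That many small Dirichlet holes act like a potential is a classical fact in Euclidean domains \cite{kac,rt,pv,cm}. Approximating the solution by a sum of point sources, as we do in Lemma~\ref{lm:key}, is an idea from that literature \cite{fot}. Self-consistent equations of the kind that defines our penalty occur in the coherent potential approximation \cite{soven} and in the implicit regularization of interpolating regression \cite{dlm,ms}. The rigorous results in \cite{dlm,ms} use either a determinantal design or concentration assumptions on the features. If $T$ is the root set of a random spanning forest, then the {\em mean\/} of the harmonic interpolant is exactly a penalized solution \cite{pabt}. Our penalty is the one for which that root set has the same marginals as the independent labels.

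\paragraph{Contributions.}
\begin{enumerate}
\item For every connected graph we bound, at each vertex, the mean square difference between the hard constrained interpolant and an explicit penalized solution (Theorem~\ref{thm:upper}). The bound is nonasymptotic and its constant is universal.
\item The averaged bound is sharp on each individual graph, against all deterministic approximations (Theorem~\ref{thm:lower}). This determines the risk of harmonic interpolation with noisy labels up to constant factors (Corollary~\ref{cor:risk}).
\item We transfer the upper bound to the nonconvex problem NCopt (Theorem~\ref{thm:NC}).
\item For graphs of dimension $d\ge2$ we locate the label threshold of NCopt and describe the minimizer below, at, and above it (Theorem~\ref{thm:threshold}). On random geometric graphs we obtain the continuum limit at the critical rate, both for NCopt and for harmonic interpolation (Theorem~\ref{thm:limit}).
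\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:theory} treats interpolation and Section~\ref{sec:NC} treats NCopt. Section~\ref{sec:app} applies the results to images and point clouds, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:green} contains the Green function estimates needed in the applications.

\paragraph{Notation.}
Inequalities, products, and squares of vectors are entrywise, and so are inequalities between matrices. We write $[v]=\diag(v)$ and $\cE(f)=f^{\T}Lf$. For $\mu\ge0$, let $\|f\|_\mu^2=\sum_i\mu_if_i^2$ and $|\mu|=\sum_i\mu_i$. Without a subscript, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell_2(\pi)$, and so do operator norms. The set defined by \eqref{eq:NC-1} is $\bbS$. With $P=D^{-1}W$, the operator $A=I-P$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and orthonormal eigenvectors $\phi_1=\bone,\phi_2,\dots,\phi_n$, and $\cE(f)=\langle f,Af\rangle$.

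Throughout, $T=\{i:\xi_i=1\}$, where the $\xi_i$ are independent Bernoulli variables with means $p_i\in[0,\frac12]$. The expected number of labels is $m=\sum_ip_i$. The labels $y_i$ are bounded, mutually independent, and independent of $T$, and $\bar y=\bbE y$. Deterministic labels are a special case.

\section{Theory}\label{sec:theory}

\subsection{Equivalent penalty}

In this section $|y_i|\le1$. Fix $a\in\bbR^n$ with $a\ge0$, and $g\in[-1,1]^n$. We assume that $a\ne0$ or $m>1$. We compare the two problems
\begin{align}
\mbox{HIopt:}\quad&\min_f\ \cE(f)+\|f-g\|_a^2\quad\mbox{s.t. } f_i=y_i \mbox{ for } i\in T,\label{eq:HI}\\
\mbox{PENopt:}\quad&\min_f\ \cE(f)+\|f-g\|_a^2+\|f-\bar y\|_q^2,\label{eq:PEN}
\end{align}
and denote their minimizers by $f_T$ and $f_q$. If $a=0$ and $T=\emptyset$, we take $f_T=0$. Harmonic interpolation is the case $a=0$. The extra term will be used for NCopt. By the maximum principle, $f_T$ and $f_q$ lie in $[-1,1]^n$.

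\begin{lemma}\label{lm:q}
There is a unique $q\ge0$ with $a+q\ne0$ such that
\begin{equation}\label{eq:q}
q_iG_{ii}=p_i\quad\mbox{for all } i,\qquad\mbox{where } G=(L+[a]+[q])^{-1}.
\end{equation}
\end{lemma}

\begin{proof}
A solution has the same support $U$ as $p$. The case $U=\emptyset$ is trivial. Otherwise write $q_i=e^{t_i}$ for $i\in U$. Then
$$
\det(L+[a]+[q])=\sum_{S\subset U}c_S\exp\Big(\sum_{i\in S}t_i\Big),
$$
where $c_S$ is the principal minor of $L+[a]$ with $S$ deleted. Since the graph is connected, $c_S>0$ unless $S=\emptyset$ and $a=0$. The gradient of the logarithm of this sum is $(q_iG_{ii})_{i\in U}$. It is the mean map of a finite exponential family, and so it maps $\bbR^U$ bijectively onto the interior of the convex hull of $\{\bone_S:c_S>0\}$ whenever that interior is nonempty \cite[Proposition~3.2 and Theorem~3.3]{wj}. The hull is $[0,1]^U$ if $a\ne0$, and $\{z\in[0,1]^U:\sum z_i\ge1\}$ if $a=0$. In both cases $(p_i)_{i\in U}$ is an interior point.
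\end{proof}

From now on $q$ is this vector, and
$$
\mu=a+q,\qquad K=G[q],\qquad h_j(i)=G_{ij}/G_{jj}.
$$
We have $G>0$ and $G\mu=\bone$. Hence $K$ is substochastic and $\mu^{\T}K=q^{\T}\le\mu^{\T}$. Equation \eqref{eq:q} says that
\begin{equation}\label{eq:ph}
p_jh_j(i)=K_{ij}.
\end{equation}
Consider the {\em killed walk\/} that moves from $i$ to $j\ne i$ with probability $-L_{ij}/(L_{ii}+\mu_i)$ and dies with the remaining probability. Then $h_j(i)$ is the probability that the walk from $i$ visits $j$.

\begin{definition}
The {\em overlap\/} at vertex $i$ and the {\em mean overlap\/} are
$$
\eta_i=\sum_jp_jh_j(i)^2,\qquad \eps=\mu^{\T}\eta/|\mu|.
$$
\end{definition}

Thus $\eta_i$ is the expected number of labeled vertices visited by both of two independent killed walks from $i$. By \eqref{eq:ph}, $\eta_i$ and $\eps$ lie in $[0,1]$.

\subsection{Error bound}

Let $H_{ij}$ be the probability that the killed walk from $i$ first meets $T$ at $j$, time zero included. Let $G_T$ be the inverse of the principal submatrix of $L+[\mu]$ on $V\setminus T$, padded with zeros. The vector $Hv$ equals $v$ on $T$, and $(L+[\mu])Hv$ vanishes off $T$. Therefore
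\begin{equation}\label{eq:split}
v=Hv+G_T(L+[\mu])v\quad\mbox{for all } v\in\bbR^n.
\end{equation}
Taking $v=\bone$, and using the interpretation by the walk, we get
\begin{equation}\label{eq:basic}
H\bone+G_T\mu=\bone,\qquad 0\le G_T\le G,\qquad 0\le H_{ij}\le\xi_jh_j(i).
\end{equation}
The next lemma says that reaching a label has nearly the same effect as being killed by $q$.

\begin{lemma}\label{lm:key}
Let $r_1,\dots,r_n\in[-1,1]$ be independent of each other and of $T$, and let $\bar r=\bbE r$. Then
$$
\bbE\big(Hr-G_T[q]\bar r\big)^2\le2(\eta+K\eta).
$$
\end{lemma}

\begin{proof}
Let $z=\sum_j(\xi_jr_j-p_j\bar r_j)h_j$. Its coefficients are independent and centered, with variances at most $p_j$. So $\bbE z^2\le\eta$.

The vector $(L+[\mu])h_j$ is $1/G_{jj}$ at $j$ and zero elsewhere. By \eqref{eq:q}, $(L+[\mu])z=-q\bar r$ off $T$, and \eqref{eq:split} gives $z=Hz-G_T[q]\bar r$. For $j\in T$ we have $z_j-r_j=\zeta_j$, where
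$$
\zeta_j=-p_j\bar r_j+\sum_{k\ne j}(\xi_kr_k-p_k\bar r_k)h_k(j).
$$
Consequently
$$
Hr-G_T[q]\bar r=z-H\zeta .
$$
Now $\zeta_j$ is independent of $\xi_j$, and $\bbE\zeta_j^2\le p_j^2+\sum_{k\ne j}p_kh_k(j)^2\le\eta_j$. Since $H$ is substochastic, \eqref{eq:basic} and \eqref{eq:ph} yield
$$
\bbE(H\zeta)_i^2\le\bbE\sum_j\xi_jh_j(i)\zeta_j^2\le\sum_jp_jh_j(i)\eta_j=(K\eta)_i .
$$
The claim follows from $(z-H\zeta)^2\le2z^2+2(H\zeta)^2$.
\end{proof}

\begin{theorem}[\bf HIopt is approximated by PENopt]\label{thm:upper}
On every connected graph, at every vertex,
\begin{equation}\label{eq:pointwise}
\bbE(f_T-f_q)^2\le110\sum_{s=0}^\infty\left(\tfrac34\right)^sK^s\eta .
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
\bbE\|f_T-f_q\|_\mu^2\le440\,\eps\,|\mu| .
\end{equation}
\end{theorem}

\begin{proof}
Let $\Delta=f_T-f_q$ and $r=y-f_q$. Both have entries in $[-2,2]$, and $\Delta=r$ on $T$. Off $T$ we have $(L+[a])f_T=ag$ and $(L+[a])f_q=ag+q\bar r$, so that $(L+[\mu])\Delta=q\Delta-q\bar r$ there. By \eqref{eq:split},
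\begin{equation}\label{eq:Delta}
\Delta=e+G_T[q]\Delta,\qquad e:=Hr-G_T[q]\bar r .
\end{equation}
Also put $e'=H\bone-G_Tq$. Lemma~\ref{lm:key}, applied to $r/2$ and to $\bone$, gives
\begin{equation}\label{eq:ee}
\bbE e^2\le8(\eta+K\eta),\qquad \bbE e'^2\le2(\eta+K\eta).
\end{equation}
By \eqref{eq:basic}, $H\bone+G_Tq\le\bone$. Hence
$$
G_Tq\le\tfrac12(\bone+|e'|).
$$
This makes the last term of \eqref{eq:Delta} a contraction up to a controlled error. Indeed, let $u=G_T[q]\Delta^2$. Then $0\le u\le4\cdot\bone$ and $u\le K\Delta^2$. By the Cauchy--Schwarz inequality,
$$
(G_T[q]\Delta)^2\le(G_Tq)\,u\le\tfrac12u+|e'|\sqrt u\le\tfrac35u+\tfrac52e'^2 .
$$
Using $(s+t)^2\le5s^2+\frac54t^2$ in \eqref{eq:Delta}, we obtain
$$
\Delta^2\le5e^2+\tfrac{25}8e'^2+\tfrac34K\Delta^2 .
$$
The matrix $K$ is deterministic. Taking expectations and using \eqref{eq:ee},
$$
\bbE\Delta^2\le47(\eta+K\eta)+\tfrac34K\,\bbE\Delta^2 .
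$$
Since $K$ is substochastic, we may iterate this inequality. The coefficient of $K^s\eta$ is at most $47\cdot\frac73(\frac34)^s$, which proves \eqref{eq:pointwise}. Multiplying by $\mu^{\T}$ and using $\mu^{\T}K\le\mu^{\T}$ gives \eqref{eq:upper}.
\end{proof}

\subsection{Sharpness of the error bound}

\begin{lemma}\label{lm:lower}
Suppose $p_j>0$, and let $\bar h_j(i)=\bbE[H_{ij}\mid j\in T]$. Then $\|\bar h_j\|_\mu^2\ge\frac1{16}\|h_j\|_\mu^2$.
\end{lemma}

\begin{proof}
Condition the killed walk from $i$ on visiting $j$, and let $\Gamma$ be the set of vertices it visits before its first visit to $j$. By the Markov property, $k\in\Gamma$ has probability at most $h_k(i)h_j(k)/h_j(i)$. By \eqref{eq:ph}, the mean of $\sum_{k\in\Gamma}p_k$ is then at most $(Kh_j)_i/h_j(i)$. Since $1-t\ge4^{-t}$ on $[0,\frac12]$, Jensen's inequality gives
$$
\bar h_j(i)=h_j(i)\,\bbE\prod_{k\in\Gamma}(1-p_k)\ge h_j(i)\,4^{-(Kh_j)_i/h_j(i)} .
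$$
A second use of Jensen's inequality, with weights proportional to $\mu_ih_j(i)^2$, gives
$$
\|\bar h_j\|_\mu^2\ge16^{-\tau}\|h_j\|_\mu^2,\qquad
\tau=\frac{h_j^{\T}[\mu]Kh_j}{\|h_j\|_\mu^2}\le\frac{h_j^{\T}[\mu]G[\mu]h_j}{\|h_j\|_\mu^2}.
$$
The matrix $[\mu]G[\mu]$ is symmetric and nonnegative with row sums $\mu$. So $\tau\le1$.
\end{proof}

\begin{theorem}[\bf The bound is sharp on every graph]\label{thm:lower}~
\begin{enumerate}[{\rm(a)}]
\item If $\Var y_j\ge\sigma^2$ for all $j$, then $\bbE\|f_T-v\|_\mu^2\ge\sigma^2\eps|\mu|/16$ for every deterministic $v\in\bbR^n$.
\item There is a deterministic labeling $y\in\{-1,1\}^n$ such that $\bbE\|f_T-v\|_\mu^2\ge\eps|\mu|/32$ for every deterministic $v\in\bbR^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f_T=H^ay+c_T$, where $c_T$ does not depend on $y$, and $H^a$ is defined like $H$ with $a$ in place of $\mu$. Less killing increases the probability of each path, so $H^a\ge H$. Note that $\sum_jp_j\|h_j\|_\mu^2=\eps|\mu|$.

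(a) Given $T$, the variance of the $i$th entry of $f_T$ is at least $\sigma^2\sum_jH_{ij}^2$. Also $\bbE H_{ij}^2\ge p_j\bar h_j(i)^2$. Sum with weights $\mu_i$ and apply Lemma~\ref{lm:lower}.

(b) Take the variance over $T$ of the $i$th entry of $f_T$, and average it over all $y\in\{-1,1\}^n$. The cross terms cancel, so the average is at least $\sum_j\Var H^a_{ij}$. Since $H^a_{ij}=0$ when $j\notin T$,
$$
\Var H^a_{ij}\ge\Var\bbE[H^a_{ij}\mid\xi_j]\ge p_j(1-p_j)\bar h_j(i)^2\ge\tfrac12p_j\bar h_j(i)^2 .
$$
Sum with weights $\mu_i$, apply Lemma~\ref{lm:lower}, and choose $y$ that attains at least the average.
\end{proof}

\begin{corollary}\label{cor:risk}
Let $a=0$ and $\Var y_j\ge\sigma^2>0$ for all $j$. There are universal constants $c,C>0$ such that
$$
c\,\sigma^2\left(\frac{\|K\bar y-\bar y\|_q^2}{|q|}+\eps\right)\le\frac{\bbE\|f_T-\bar y\|_q^2}{|q|}\le C\left(\frac{\|K\bar y-\bar y\|_q^2}{|q|}+\eps\right).
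$$
Thus, along any sequence of graphs, harmonic interpolation of noisy labels is consistent in this norm if and only if both terms in the parentheses tend to zero.
\end{corollary}

\begin{proof}
Here $f_q=K\bar y$. The upper bound follows from \eqref{eq:upper}. For the lower bound, \eqref{eq:upper} gives $\|K\bar y-\bar y\|_q^2\le2\,\bbE\|f_T-\bar y\|_q^2+880\,\eps|q|$, and Theorem~\ref{thm:lower}(a) with $v=\bar y$ bounds $\eps|q|$.
\end{proof}

\begin{example}
Let the graph be vertex transitive, $a=0$, and $p_i=m/n$. By uniqueness $q=\kappa\pi$ for a scalar $\kappa$, and
$$
\sum_l\frac{\kappa}{\kappa+\lambda_l}=m,\qquad \eps=\frac1m\sum_l\Big(\frac{\kappa}{\kappa+\lambda_l}\Big)^2 .
$$
These are the effective ridge parameter and the ratio of degrees of freedom known from regression. On a cycle $\eps$ stays bounded away from zero, so noisy labels are never interpolated consistently.
\end{example}

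\subsection{An explicit form of the penalty}

Let $a=\alpha\pi$ with $\alpha>0$, and put
\begin{equation}\label{eq:tilde}
\wtd G=(L+\alpha[\pi])^{-1},\qquad \wtd q_i=\frac{p_i}{\wtd G_{ii}},\qquad
\varrho=\max_i\frac{\alpha\sum_j\pi_j\wtd G_{ij}^2}{\wtd G_{ii}} .
\end{equation}
The number $1/\wtd G_{ii}$ is the capacity of vertex $i$, that is, the least value of $\cE(f)+\alpha\|f\|^2$ with $f_i=1$.

\begin{lemma}\label{lm:explicit}
If $\wtd q\le M\alpha\pi$ and $4M\varrho\le1$, then $\wtd q\le q\le(1+4M\varrho)\wtd q$ and $\eps\le2(1+2M)\varrho$.
\end{lemma}

\begin{proof}
Let $0\le q'\le2\wtd q$ and $G'=(L+[a]+[q'])^{-1}$. From $G'=\wtd G-\wtd G[q']G'$ and $0\le G'\le\wtd G$ we get
$$
(1-2M\varrho)\wtd G_{ii}\le G'_{ii}\le\wtd G_{ii}.
$$
So the continuous map $q'\mapsto(p_i/G'_{ii})_i$ sends the box $[0,2\wtd q]$ into its subset $[\wtd q,(1+4M\varrho)\wtd q]$. It has a fixed point, which is $q$ by Lemma~\ref{lm:q}. Finally, $\mu\le(1+2M)\alpha\pi$ and $G_{jj}\ge\wtd G_{jj}/2$ give
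$$
\eps|\mu|=\sum_jq_j\frac{\sum_i\mu_iG_{ij}^2}{G_{jj}}\le2(1+2M)\varrho\,|q| . \qedhere
$$
\end{proof}

\section{Analysis of the constrained normalized cut}\label{sec:NC}

\subsection{Penalized NCopt}

Fix $\alpha>0$, let $a=\alpha\pi$, and let $q$ solve \eqref{eq:q}. The deterministic counterpart of NCopt is
\begin{equation}\label{eq:pNC}
\mbox{pNCopt:}\quad\min_{z\in\bbS}\ J(z):=\cE(z)+\|z-\bar y\|_q^2 .
\end{equation}
The minimizers of HIopt and PENopt are affine in $g$. Write them as
$$
f_T=b_T+R_Tg,\qquad f_q=b+Rg,\qquad\mbox{where } b=G[q]\bar y,\ \ R=G[a].
$$
Both $R_T$ and $R$ are self-adjoint on $\ell_2(\pi)$ with spectrum in $[0,1]$. The operator $R$ is invertible, and the range of $R_T$ consists of the vectors that vanish on $T$. Introduce the norms
$$
|w|_0^2=\alpha^{-1}\cE(w)+\|w\|^2,\qquad |w|_1^2=\alpha^{-1}\big(\cE(w)+\|w\|_\mu^2\big).
$$
Then $|R^{1/2}v|_1=\|v\|$. Also $|R_T^{1/2}v|_0\le\|v\|$, with equality if $v$ vanishes on $T$. Completing squares, and using that $\|\cdot\|=1$ on $\bbS$, we find
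\begin{equation}\label{eq:squares}
\cE(x)=\mathrm{const}+\alpha|x-b_T|_0^2\ \ \mbox{for feasible } x,\qquad
J(z)=\mathrm{const}+\alpha|z-b|_1^2\ \ \mbox{for } z\in\bbS .
\end{equation}
Here and below, feasible means feasible for NCopt. We measure the distance between the two problems by
$$
\delta=\|b_T-b\|+\|R_T-R\|^{1/2}.
$$

\subsection{NCopt is approximated by pNCopt}

The first lemma restores the constraints \eqref{eq:NC-1} after a small perturbation.

\begin{lemma}\label{lm:repair}
Let $z\in\bbS$, and suppose that $\|x'-z\|$, $\|w_1-\bone\|$, and $\|w_2-z\|$ are at most $\tau\le\frac18$. Then $x'+sw_1+tw_2\in\bbS$ for some $|s|\le4\tau$ and $|t|\le8\tau$.
\end{lemma}

\begin{proof}
For $|t|\le1$, the mean vanishes when $s=-\langle x'+tw_2,\bone\rangle/\langle w_1,\bone\rangle$, and then $|s|\le4\tau$. The resulting vector is within $8\tau$ of $(1+t)z$. Its norm is therefore at most $1$ at $t=-8\tau$ and at least $1$ at $t=8\tau$.
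\end{proof}

In the rest of this section we assume, for some $M\ge1$, that
\begin{equation}\label{eq:M}
\lambda_2\le M\alpha,\qquad q\le M\alpha\pi,\qquad |y_i|\le M .
\end{equation}
Then $|\bone|_1$ and $|\phi_2|_1$ are bounded in terms of $M$. So is $|b|_1$, because $\alpha|b|_1^2=b^{\T}[q]\bar y\le\sqrt\alpha\,|b|_1\|\bar y\|_q$.

\begin{lemma}\label{lm:transfer}
For each $M'$ there are $c,C>0$, depending only on $M$ and $M'$, such that the following hold whenever $\delta\le c$.
\begin{enumerate}[{\rm(a)}]
\item If $z\in\bbS$ and $|z-b|_1\le M'$, then some feasible $x$ satisfies $\|x-z\|\le C\delta$ and $|x-b_T|_0\le|z-b|_1+C\delta$.
\item If $x$ is feasible and $|x-b_T|_0\le M'$, then some $z\in\bbS$ satisfies $\|x-z\|\le C\delta$ and $|z-b|_1\le|x-b_T|_0+C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|R_T^{1/2}-R^{1/2}\|\le\|R_T-R\|^{1/2}\le\delta$; see \cite[Theorem~X.1.1]{bhatia}.

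(a) Let $U=R_T^{1/2}R^{-1/2}$. For every $w$, the vector $Uw$ vanishes on $T$ and satisfies $|Uw|_0\le|w|_1$ and $\|Uw-w\|\le\delta|w|_1$. Apply Lemma~\ref{lm:repair} with $x'=b_T+U(z-b)$, $w_1=U\bone$, $w_2=Uz$, and $\tau=O(\delta)$.

(b) Write $x=b_T+R_T^{1/2}v$ with $\|v\|=|x-b_T|_0$, and set $z'=b+R^{1/2}v$. Then $\|z'-x\|=O(\delta)$ and $|z'-b|_1=\|v\|$. Center and normalize $z'$ to obtain $z\in\bbS$. The difference $z-z'$ is a combination of $z'$ and $\bone$ with coefficients $O(\delta)$, and both vectors have bounded norm $|\cdot|_1$.
\end{proof}

For $\Lambda>0$, let $\Phi(\Lambda)=\sum_{l:\,\lambda_l\le\Lambda\alpha}\|\phi_l\|_\infty^2$.

\begin{theorem}\label{thm:NC}
Assume \eqref{eq:M}. There are $c,C>0$, depending only on $M$, with the following properties.
\begin{enumerate}[{\rm(a)}]
\item If $\delta\le c$, then {\rm NCopt} is feasible, and for each of its minimizers $x$ there is $z\in\bbS$ with
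$$
\|x-z\|\le C\delta,\qquad J(z)\le\min_{\bbS}J+C\alpha\delta .
$$
\item For every $\Lambda>0$, $\ \bbE\delta\le C\big[(\eps\,\Phi(\Lambda))^{1/4}+\Lambda^{-1/4}\big]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The number $t_*=\min_{z\in\bbS}|z-b|_1\le|\phi_2-b|_1$ is bounded in terms of $M$. By Lemma~\ref{lm:transfer}(a) and \eqref{eq:squares}, NCopt is feasible and each minimizer satisfies $|x-b_T|_0\le t_*+C\delta$. Now apply Lemma~\ref{lm:transfer}(b) and \eqref{eq:squares}.

(b) We have $\alpha\pi\le\mu\le(1+M)\alpha\pi$. Apply \eqref{eq:upper}, after rescaling, once with $g=0$ and once with zero labels. This gives
\begin{equation}\label{eq:strong}
\bbE\|b_T-b\|^2\le C\eps,\qquad \bbE\|(R_T-R)g\|^2\le C\eps\|g\|_\infty^2\quad\mbox{for each fixed } g .
\end{equation}
Let $\Pi$ project onto the eigenvectors with $\lambda_l\le\Lambda\alpha$. Summing \eqref{eq:strong} over them yields $\bbE\|(R_T-R)\Pi\|^2\le C\eps\,\Phi(\Lambda)$. Since $\cE(R_Tg)$ and $\cE(Rg)$ are at most $\alpha\|g\|^2$, we also have $\|(I-\Pi)(R_T-R)\|\le2\Lambda^{-1/2}$. By self-adjointness,
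$$
\bbE\|R_T-R\|\le C(\eps\,\Phi(\Lambda))^{1/2}+2\Lambda^{-1/2}.
$$
Jensen's inequality and $\eps\le1\le\Phi(\Lambda)$ finish the proof.
\end{proof}

\section{Application to images and point clouds}\label{sec:app}

\subsection{Graphs of dimension $d$}

\begin{definition}\label{dfn:dim}
Let $d\ge2$, $N\ge2$, and $\bar n=n/N^d$. The graph has {\em dimension $d$ and side $N$}, with constant $B$, if $V$ can be partitioned into cells indexed by $\{1,\dots,N\}^d$ so that:
\begin{enumerate}[(i)]
\item each cell has between $\bar n/B$ and $B\bar n$ vertices, and $1/B\le n\pi_i\le B$ for all $i$;
\item $P_{ij}\le B/\bar n$ for all $i,j$, and $P_{ij}=0$ if the cells of $i$ and $j$ are more than $B$ apart;
\item $P_{ij}\ge1/(B\bar n)$ if $i\ne j$ lie in the same cell or in nearest neighbor cells.
\end{enumerate}
\end{definition}

In this section $d$ and $B$ are fixed, and constants may depend on them. Put $\ell(\alpha)=\ln(1/\alpha)$ if $d=2$, and $\ell(\alpha)=1$ if $d\ge3$. The next lemma is proved in Appendix~\ref{sec:green}.

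\begin{lemma}\label{lm:green}
For such a graph, every vertex $i$, and $N^{-2}\le\alpha\le\frac14$:
\begin{enumerate}[{\rm(a)}]
\item $\lambda_2\asymp N^{-2}$, and $\sum_{\lambda_l\le\Lambda/N^2}\|\phi_l\|_\infty^2\le Ce^{2\Lambda}$ for $0<\Lambda\le N^2/2$;
\item $\wtd G_{ii}\asymp n+N^d\ell(\alpha)$, and $\pi_i\wtd G_{ii}=1+O(\alpha+\ell(\alpha)/\bar n)$;
\item $\varrho\le C/\ln(1/\alpha)$.
\end{enumerate}
\end{lemma}

\subsection{Label threshold}

Consider a sequence of such graphs with $N\to\infty$, and define
\begin{equation}\label{eq:mstar}
m_*=\begin{cases}n/N^2+\ln N,& d=2,\\ n/N^2,& d\ge3.\end{cases}
\end{equation}
Call a sequence of vectors $y$ {\em macroscopic\/} if, for each $\tau>0$, there are vectors $g$ with $\limsup\|g-y\|\le\tau$ and $\cE(g)=O(N^{-2})$. A bounded vector that takes one value on the cells of a fixed Jordan measurable subset of the unit cube, and another value elsewhere, is macroscopic: take $g$ Lipschitz.

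Let $\lambda_*$ be the optimal Lagrange multiplier of the norm constraint in NCopt. Let $\lambda_T$ be the least value of $\cE(w)/\|w\|^2$ over nonzero $w\perp\bone$ vanishing on $T$. Then $\lambda_*\le\lambda_T$, and the problem is called nearly hard when the two are close \cite{zbl}.

\begin{theorem}[\bf Label threshold]\label{thm:threshold}
Suppose $p_i\le Bm/n$ and $|y_i|\le B$. In each of the following cases {\rm NCopt} is feasible with probability tending to $1$, and the stated limits hold in probability, uniformly over its minimizers $x$.
\begin{enumerate}[{\rm(a)}]
\item Let $m=o(m_*)$. For each fixed $\gamma>0$, the distance from $x$ to the span of $\{\phi_l:\lambda_2\le\lambda_l\le(1+\gamma)\lambda_2\}$ tends to $0$. Moreover $(\lambda_T-\lambda_*)/\lambda_2\to0$.
\item Let $m=O(m_*)$, and define $\wtd q$ by \eqref{eq:tilde} with $\alpha=N^{-2}$. Then $\wtd q_i\asymp\lambda_2p_i/m_*$, and $x$ is within $o(1)$ of a vector that minimizes $\cE(z)+\|z-\bar y\|_{\wtd q}^2$ over $\bbS$ up to an error $o(\lambda_2)$.
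\item Let $m/m_*\to\infty$, $m=o(n)$, and $p_i\ge m/(Bn)$. If $y\in\bbS$ is deterministic and macroscopic, then $\|x-y\|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). For $\alpha=N^{-2}$, Lemma~\ref{lm:green} gives $\alpha\wtd G_{ii}\asymp m_*$ and $\varrho\to0$. Hence $\wtd q_i\asymp\alpha p_i/m_*\le C(m/m_*)\alpha\pi_i$. By Lemma~\ref{lm:explicit}, $q=(1+o(1))\wtd q$ uniformly and $\eps\to0$. Thus \eqref{eq:M} holds with a fixed $M$. Since $\Phi(\Lambda)$ is bounded for each fixed $\Lambda$, Theorem~\ref{thm:NC}(b) gives $\bbE\delta\to0$. Replacing $q$ by $\wtd q$ changes $J$ on $\bbS$ by $o(\alpha)$, and so Theorem~\ref{thm:NC}(a) proves (b).

In case (a) we have in addition $J=\cE+o(\alpha)$ uniformly on $\bbS$. The vector $z$ of Theorem~\ref{thm:NC} then satisfies $\cE(z)\le(1+o(1))\lambda_2$, which gives the first claim. For the second, both $\phi_2$ and $-\phi_2$ minimize $J$ up to $o(\alpha)$. By Lemma~\ref{lm:transfer} and \eqref{eq:squares}, there are feasible $x_\pm$ with $\|x_\pm\mp\phi_2\|=o(1)$ and $\cE(x_\pm)-\cE(x)=o(\alpha)$. The Lagrange equations at $x$ give
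$$
\cE(x_\pm)-\cE(x)=\cE(x_\pm-x)-\lambda_*\|x_\pm-x\|^2\ge(\lambda_T-\lambda_*)\|x_\pm-x\|^2 .
$$
One of $x_\pm$ is at distance at least $1-o(1)$ from $x$. Hence $\lambda_T-\lambda_*=o(\alpha)$.

For (c) we work at a finer scale. Fix a large number $\Theta$. The constants $c,C$ in this paragraph do not depend on it. Choose $\alpha$ so that
$$
\alpha\big(n+N^d\ell(\alpha)\big)=m/\Theta .
$$
The left side is continuous and increasing on $[N^{-2},\frac14]$. It is of order $m_*$ at the left endpoint and at least $n/4$ at the right. So $\alpha$ exists for large $N$, and $\alpha\to0$ while $\alpha N^2\to\infty$. By Lemmas~\ref{lm:green} and \ref{lm:explicit},
$$
c\Theta\alpha\pi\le q\le C\Theta\alpha\pi,\qquad\eps\to0 .
$$
Let $g_1=\mu/a$ and $g_2=g_1y$, entrywise. Then $Rg_1=\bone$, and $Rg_2=G[\mu]y$ minimizes $\cE(f)+\|f-y\|_\mu^2$. Consequently, for every $g$,
$$
\|Rg_2-y\|^2\le\alpha^{-1}\cE(g)+C\Theta\|g-y\|^2 .
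$$
Since $y$ is macroscopic and $\alpha N^2\to\infty$, we get $\|Rg_2-y\|\to0$. Also $b=Rg_2-Ry$ and $\|R\|\le C/\Theta$. Put $w_k=R_Tg_k$ for $k=1,2$. By \eqref{eq:strong}, with probability tending to $1$,
$$
\|b_T-y\|,\ \|w_1-\bone\|,\ \|w_2-y\|\le C/\Theta,\qquad |w_k|_0^2=\langle g_k,w_k\rangle\le C\Theta .
$$
Lemma~\ref{lm:repair} now produces a feasible $x'=b_T+sw_1+tw_2$ with $|x'-b_T|_0\le C\Theta^{-1/2}$. By \eqref{eq:squares}, every minimizer satisfies $\|x-b_T\|\le|x-b_T|_0\le C\Theta^{-1/2}$. Hence $\|x-y\|\le C\Theta^{-1/2}$, and $\Theta$ was arbitrary.
\end{proof}

\begin{remark}
In \cite{zbl} the two label values are estimated from the volumes of the labeled sets, so they depend on $T$. Suppose that labels are sampled uniformly, that $m\to\infty$, and that each class has a volume fraction bounded below. Then the estimates converge in probability to the two values of the normalized indicator $y\in\bbS$. By the maximum principle, $b_T$ changes by $o(1)$. The labels enter the proofs above only through $b_T$, so Theorem~\ref{thm:threshold} also holds with the estimated values.
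\end{remark}

\begin{example}[Images]
For an $N\times N$ image with brightness $F$, the weights in \cite[Section~6.3]{zbl} are $w_{ij}=\exp(-|F_i-F_j|^2/\delta_F)$ for pixels at distance less than $r_0$, where $\delta_F=\delta_0\max|F_i-F_j|^2$. The nonzero weights lie in $[e^{-1/\delta_0},1]$. For fixed $r_0\ge2$ and $\delta_0>0$, Definition~\ref{dfn:dim} holds with single pixels as cells and a constant independent of $F$. So $m_*\asymp\log n$ for every image. For three-dimensional voxel data, $m_*\asymp n^{1/3}$. The constants depend on $r_0$ and $\delta_0$ and can be large, so these are growth rates and not numerical prescriptions.
\end{example}

\begin{remark}
On images, the relaxation responds to far fewer labels than the discrete problem it relaxes. By the isoperimetric inequality on the grid, an optimal unconstrained normalized cut has order $n$ pixels on each side and cut weight of order $\sqrt n$. Moving $o(\sqrt n)$ labeled pixels to their prescribed sides changes its value by a factor $1+o(1)$. Hence, for $\log n\ll m\ll\sqrt n$, the exact discrete problem returns an asymptotically optimal {\em unconstrained\/} cut whatever the labels say, while NCopt returns the labeled segmentation.
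\end{remark}

\subsection{Continuum limit at the threshold}

Let $X_1,X_2,\dots$ be independent points in $\Omega=(0,1)^d$, $d\ge2$, with a density $\rho$ that is continuous and positive on $\overline\Omega$. Let $w_{ij}=1$ if $|X_i-X_j|\le r_n$, and $w_{ij}=0$ otherwise. Assume $r_n\to0$, and assume that $nr_n^d/\ln n\to\infty$ if $d\ge3$ and $nr_n^2/(\ln n)^{3/2}\to\infty$ if $d=2$.

Vectors on the sample are compared with functions on $\Omega$ in the $TL^2$ metric of \cite{gts}. Convergence in it means $L^2$ convergence after composition with maps that transport $\rho\,dx$ to the empirical measure and tend to the identity. We use the following theorem of Garc\'ia Trillos and Slep\v{c}ev \cite{gts}. Almost surely, the functionals
\begin{equation}\label{eq:gts}
\frac1{n^2r_n^{d+2}}\sum_{i,j}w_{ij}(f_i-f_j)^2\quad\Gamma\mbox{-converge in $TL^2$ to}\quad\frac{\omega_d}{d+2}\int_\Omega|\nabla u|^2\rho^2\,dx,
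\end{equation}
where $\omega_d$ is the volume of the unit ball. Moreover, a sequence is precompact if these functionals and the empirical $L^2$ norms are bounded along it.

\begin{theorem}\label{thm:limit}
Let $\vartheta\ge0$ and $y_0$ be bounded and almost everywhere continuous on $\Omega$, with $\int\vartheta>0$. Given the points, let $p_i=r_n^2\vartheta(X_i)$, and let the labels be uniformly bounded with means $y_0(X_i)$. Define
$$
J_\infty(u)=\int_\Omega\Big(\frac{|\nabla u|^2}{2(d+2)}+\vartheta\,(u-y_0)^2\Big)\rho^2\,dx,\qquad u\in H^1(\Omega).
$$
For almost every sequence of points, the following hold in $TL^2$, in probability.
\begin{enumerate}[{\rm(a)}]
\item The minimizers of {\rm NCopt} approach the set of minimizers of $J_\infty$ subject to $\int u\rho^2=0$ and $\int u^2\rho^2=\int\rho^2$.
\item The harmonic interpolant converges to the unconstrained minimizer of $J_\infty$.
\end{enumerate}
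\end{theorem}

\begin{proof}
Divide $\Omega$ into cubes of side $1/N$, where $N=\lceil\sqrt{d+3}/r_n\rceil$. By Chernoff's bound and the Borel--Cantelli lemma, almost surely Definition~\ref{dfn:dim} holds for large $n$ with a fixed $B$. Likewise $\vol(V)\sim\omega_dn^2r_n^d\int\rho^2$, and $n\pi_i-\rho(X_i)/\int\rho^2\to0$ uniformly on compact subsets of $\Omega$.

Take $\alpha=N^{-2}$. Then $m\asymp nr_n^2\asymp m_*$, so $\delta\to0$ in probability as in the proof of Theorem~\ref{thm:threshold}(b). Since $\ell(\alpha)/\bar n\to0$, Lemmas~\ref{lm:green}(b) and \ref{lm:explicit} give, uniformly in $i$,
$$
q_i=(1+o(1))\,r_n^2\,\vartheta(X_i)\,\pi_i .
$$
The weights $n\pi_i$, $\vartheta(X_i)$, and $y_0(X_i)$ are bounded and converge almost everywhere along the transport maps. So the rescaled penalty, the mean, and the norm all converge along $TL^2$ convergent sequences. By \eqref{eq:gts}, $J/r_n^2$ $\Gamma$-converges to $J_\infty/\int\rho^2$. The same holds under the constraints, since a recovery sequence can be centered and normalized. By compactness, approximate minimizers approach the set of minimizers of the limit. Theorem~\ref{thm:NC}(a) now gives (a).

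For (b), the harmonic interpolant $u_T$ satisfies $u_T=b_T+R_Tu_T$, and the unconstrained minimizer $u$ of $J$ satisfies $u=b+Ru$. From $\lambda_2\asymp\alpha$, $|q|\asymp\alpha$, and $q\le C\alpha\pi$ we obtain $\cE(f)+\|f\|_q^2\ge c\alpha\|f\|^2$, by splitting $f$ into its mean and the remainder. Hence $\|R\|\le1/(1+c)$, and
$$
u_T-u=(I-R)^{-1}\big[(b_T-b)+(R_T-R)u_T\big]\to0
$$
in probability, because $u_T$ is bounded. The vectors $u$ have bounded norm and bounded rescaled energy. They therefore converge to the unique minimizer of $J_\infty$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Hard constraints at random vertices act as a quadratic penalty whose weight at a vertex is its label probability times its capacity. For interpolation, the mean overlap $\eps$ measures the error of this description on every graph, up to universal constants. For the constrained normalized cut, the description yields the label threshold \eqref{eq:mstar}. It also shows that the nearly hard case of \cite{zbl} is bound to occur when there are too few labels.

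The result for NCopt is less complete than the one for interpolation. Theorem~\ref{thm:NC} involves the low eigenvectors through $\Phi$, we do not claim that its exponents are sharp, and Theorem~\ref{thm:threshold}(c) is proved only for noiseless labels. All the results concern independently placed labels. Labels placed by a user who looks at the image are not covered.

\appendix
\section{Proof of Lemma~\ref{lm:green}}\label{sec:green}

We use Nash's method, in the form customary for finite Markov chains \cite{dsc}.

\paragraph{Poincar\'e inequality.}
For an integer $1\le s\le N$, split the grid of cells into boxes with sides between $s$ and $2s$. Let $\Pi_s$ denote $\pi$-averaging over the boxes. Join two vertices of a box along the coordinate-by-coordinate path of cells, using a uniformly random vertex in each intermediate cell. A path has $O(s)$ steps, and each pair of neighboring cells is used by $O(s^{d+1})$ pairs of cells. The Cauchy--Schwarz inequality and conditions (i) and (iii) give $\|f-\Pi_sf\|^2\le C_0s^2\cE(f)$. With $s=N$ this gives $\lambda_2\ge cN^{-2}$. The first cell coordinate, used as a test function, gives $\lambda_2\le CN^{-2}$. Each box has measure at least $c(s/N)^d$, and so
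\begin{equation}\label{eq:nash}
\|f\|^2\le C_0s^2\cE(f)+C(N/s)^d\langle|f|,\bone\rangle^2 .
\end{equation}

\paragraph{Heat kernel.}
Fix $i$, and let $f_0(j)=P_{ij}/\pi_j$. Then $f_0\ge0$, $\langle f_0,\bone\rangle=1$, and $\|f_0\|^2\le B^2N^d$. The flow $e^{-tA/2}$ preserves positivity and the mean. Put
$$
\psi(t)=\|e^{-tA/2}f_0\|^2=\sum_l(1-\lambda_l)^2\phi_l(i)^2e^{-t\lambda_l}.
$$
By \eqref{eq:nash}, $\psi\le-C_0s^2\psi'+C(N/s)^d$. Hence $\psi(2t)\le e^{-t/(C_0s^2)}\psi(t)+C(N/s)^d$. For $t\ge C_0d$, take $s=\min\{N,\lfloor\sqrt{t/(C_0d)}\rfloor\}$. The exponential factor is then at most $e^{-d}<2^{-d/2-1}$. Induction over dyadic $t$, together with monotonicity of $\psi$, gives
\begin{equation}\label{eq:heat}
\psi(t)\le C\big(1+N^d(1+t)^{-d/2}\big)\quad\mbox{for } t\ge0 .
\end{equation}
At $t=N^2$ this shows that $\sum_{\lambda_l\le\Lambda/N^2}\phi_l(i)^2\le Ce^\Lambda$ for $\Lambda\le N^2/2$. Averaging over $i$ bounds the number of terms by $Ce^\Lambda$ as well. This proves (a).

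\paragraph{Diagonal of $\wtd G$.}
We have $\wtd G_{ii}=\sum_l\phi_l(i)^2/(\alpha+\lambda_l)$. Insert the identity
$$
\frac1{\alpha+\lambda}=\frac1{1+\alpha}+\frac{1-\lambda}{(1+\alpha)^2}+\frac{(1-\lambda)^2}{(1+\alpha)^2(\alpha+\lambda)}
$$
to get
$$
\wtd G_{ii}=\frac1{(1+\alpha)\pi_i}+\frac1{(1+\alpha)^2}\Big(\frac{P_{ii}}{\pi_i}+\int_0^\infty e^{-\alpha t}\psi(t)\,dt\Big).
$$
The second term is nonnegative. It is $O(N^d\ell(\alpha))$ by (ii), \eqref{eq:heat}, and $1/\alpha\le N^2$. This proves (b), except for the bound $\wtd G_{ii}\ge cN^2\ell(\alpha)$ when $d=2$. For that bound, let $k_j$ be the distance between the cells of $i$ and $j$, and put $f_j=\max\{0,-\ln(\sqrt\alpha\,(1+k_j))\}$. Then $f_i=\ell(\alpha)/2$, $\cE(f)\le C\ell(\alpha)/N^2$, and $\alpha\|f\|^2\le C/N^2$. Now use $\wtd G_{ii}\ge f_i^2/(\cE(f)+\alpha\|f\|^2)$.

\paragraph{Bound on $\varrho$.}
Splitting the spectrum at $\frac12$ gives
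$$
\alpha\sum_j\pi_j\wtd G_{ij}^2=\alpha\sum_l\frac{\phi_l(i)^2}{(\alpha+\lambda_l)^2}\le\frac{4\alpha}{\pi_i}+4\alpha\int_0^\infty te^{-\alpha t}\psi(t)\,dt .
$$
By \eqref{eq:heat} and $\alpha\ge N^{-2}$, the right side is $O(\alpha n+N^2)$ if $d=2$ and $O(\alpha n+\sqrt\alpha\,N^d)$ if $d\ge3$. Dividing by $\wtd G_{ii}$ and using (b) proves (c). \qed

\end{document}
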